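# Weak Balanced Threats Do Not Determine Strategic Value in Multi-Player Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study axiomatic values for discounted $n$-player stochastic games with side payments. Chen et al. state that their Harsanyi–Shapley value HS-S is the only mapping that satisfies efficiency, symmetry, null player, additivity, weak balanced threats, and individual rationality. We show that uniqueness fails for every $n\ge2$ and every discount factor in $(0,1)$. In fact, for almost every game with at least two states and at least two actions per player, *every* efficient and individually rational allocation is assigned to that game by some mapping that satisfies the six axioms on all games. The mapping can be taken to be anonymous, Lipschitz, and invariant under duplication of states and actions.

We then add covariance under potential-based reward shaping as a seventh axiom. The seven axioms characterize HS-S if and only if $n\le3$. On almost every game as above, they either force HS-S or allow every efficient and individually rational allocation, and a linear test on the threat powers decides which. We also give a closed-form four-player counterexample, and observe that imposing balanced threats state by state restores uniqueness for all $n$.

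## 1 Introduction

Agents who can pay one another can agree to maximize their total reward, but they must still divide it. Two requirements are immediate: the shares should exhaust the optimal total, and nobody should receive less than she can secure alone. Allocations with these properties are called *imputations*. An axiomatic theory of value is meant to choose among them.

For normal-form games, Kohlberg and Neyman [2021] show that five axioms make this choice and select the Harsanyi–Shapley (HS) value. Chen et al. [2026] carry the construction over to stochastic games, where they call it HS-S. Their Theorem 3.1 states that HS-S is the only mapping satisfying six stochastic-game axioms. This uniqueness is their normative argument for HS-S.

The obstacle to uniqueness lies in the balanced threats axiom, which prescribes equal shares when no proper coalition has threat power *at any state*. In a normal-form game, one can cancel all threats by playing a second game in parallel. In a stochastic game, the parallel game has its own state, and the threats cannot cancel at all pairs of states unless they are constant. One might hope that this is only a gap in a proof. Additivity and individual rationality are strong conditions, and continuity could be added to exclude pathological mappings.

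We show that the gap cannot be closed in this way, and we determine the exact set of allocations that the axioms allow on almost every game with at least two states and two actions per player.

### 1.1 Contributions

The discount factor is any fixed number in $(0,1)$. "Almost every" refers to Lebesgue measure on transitions and rewards, for fixed finite state and action sets that each have at least two elements.

1. **A closed-form second value.** A small change to the random-order formula for HS-S preserves all six axioms. In a four-player, three-state game it gives $(10,7,7,0)$ where HS-S gives $(8,8,8,0)$ (Proposition 3.1).

2. **The six axioms allow every imputation.** For every $n\ge2$, almost every game, and every imputation of that game, some value satisfying the six axioms selects that imputation. This remains true under several further regularity requirements (Theorem 3.2).

3. **A threshold at four players.** Suppose the value must also be covariant under changes in the timing of payments. Then HS-S is the unique value if and only if $n\le3$. For almost every game, the allowed set is either the HS-S allocation alone or the whole set of imputations (Theorem 3.4).

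4. **A repair and its limit.** Imposing balanced threats at each state separately restores uniqueness, by the argument of Kohlberg and Neyman (Proposition 3.6). Imposing it only where threats vanish at a state and at its immediate successors does not.

### 1.2 Related Work

**The HS value and its stochastic extensions.** The HS value goes back to Harsanyi [1963]. Kohlberg and Neyman [2018, 2021] axiomatize it through games of threats. For two players it is the Coco value of Kalai and Kalai [2013], which Sodomka et al. [2013] extend to the stochastic games of Shapley [1953]. The closest work is Chen et al. [2026], whose model and axioms we use. Their result that HS-S *satisfies* the axioms is unaffected by ours. We know of no earlier counterexample to their uniqueness statement. Our closed-form example uses marginal vectors, as in the random-order values of Weber [1988].

**Reward shaping.** Potential-based shaping is due to Ng et al. [1999]. Lu et al. [2011] show that it preserves Nash equilibria of stochastic games. We use covariance under shaping as an axiom.

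**Additive formulas.** Expressions built from linear combinations, maxima, and minima are additive over independent systems. This is the basic preservation property of Bagheri's affine logic; see Ben Yaacov et al. [2024]. Their affine reduction theorems show that such expressions can be very expressive on a given structure, and our Lemma C.3 is in that spirit. We need to interpolate on several games at once while preserving an inequality on all games, and we give a direct construction. It uses the classical Lipschitz envelope [McShane, 1934].

**Organization.** Section 2 fixes the model and the axioms. Section 3 states the results and gives the short proofs. Appendix A computes the example. Appendices B–D develop the additive formulas, construct the values, and prove genericity.

## 2 Problem Setting and Preliminaries

### 2.1 Stochastic Games

Fix $N=\{1,\dots,n\}$ with $n\ge2$, and fix $\gamma\in(0,1)$. A game $G$ has a finite state set $X$, a finite set of action profiles $A=\prod_iA_i$, a transition kernel $P$, and rewards $R(x,a,y)\in\mathbb R^n$. We write $r(x,a)$ for the expected reward and $(Pu)(x,a)=\sum_yP(x,a,y)u(y)$. Functions of profiles extend to distributions by expectation. Unmarked norms are sup norms, and $S+i$ means $S\cup\{i\}$.

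For $S\subseteq N$ and $F:A\to\mathbb R$, let
$$\operatorname{val}_SF=\max_{\alpha\in\Delta(A_S)}\ \min_{\beta\in\Delta(A_{N\setminus S})}F(\alpha,\beta).$$
For $f:X\times A\to\mathbb R$, let $\operatorname{Val}_Sf$ be the unique solution of $u(x)=\operatorname{val}_S(f+\gamma Pu)(x,\cdot)$. The right side is a monotone $\gamma$-contraction in $u$ [Shapley, 1953], so $\operatorname{Val}_S$ is monotone in $f$.

### 2.2 Threat Powers and HS-S

Let $\varepsilon_S\in\mathbb R^n$ equal $+1$ on $S$ and $-1$ elsewhere. The *threat power* of $S$ and the *security level* of $i$ are
$$d_S=\operatorname{Val}_S\langle\varepsilon_S,r\rangle,\qquad s_i=\operatorname{Val}_{i}\,r_i .$$
Then $d_{N\setminus S}=-d_S$, and $d_N$ is the optimal total reward. Put
$$F_S=\langle\varepsilon_S,r\rangle+\gamma Pd_S,\qquad m_i^S=\tfrac12(d_{S+i}-d_S)\quad(i\notin S).$$

For an order $\pi$ of the players, let $m_i^\pi=m_i^S$, where $S$ is the set of predecessors of $i$. The HS-S value is
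$$\mathrm{HS}_i=\sum_{S\not\ni i}w_S\,d_{S+i}=\sum_{S\not\ni i}w_S\,m_i^S=\frac1{n!}\sum_\pi m_i^\pi,\qquad w_S=\frac1n\binom{n-1}{|S|}^{-1}.$$

We recall the argument behind its individual rationality. For $i\notin S$ and any $F,F':A\to\mathbb R$,
$$\operatorname{val}_{S+i}F-\operatorname{val}_SF'\ \ge\ \operatorname{val}_i(F-F').\tag{1}$$
Indeed, let $\beta$ be optimal for the minimizer in the first game, $\alpha$ for the maximizer in the second, and $\sigma$ for player $i$ in the third. Then $(F-F')(\sigma,\alpha,\beta)$ lies between the two sides. Applying (1) to $F_{S+i}$ and $F_S$ gives $m_i^S\ge\operatorname{val}_i(r_i+\gamma Pm_i^S)$. Iterating gives $m_i^S\ge s_i$.

### 2.3 Axioms

The *sum* $G\oplus G'$ has states $X\times X'$, action sets $A_i\times A_i'$, independent transitions, and added rewards. A player is *null* if her reward is zero and her action affects neither rewards nor transitions. Players $i,j$ are *interchangeable* if $A_i=A_j$, $R_i=R_j$, and exchanging their actions changes neither rewards nor transitions. A coalition is *proper* if it is neither $\emptyset$ nor $N$.

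A *value* $\zeta$ assigns a vector $\zeta(G,x)\in\mathbb R^n$ to every game and state.

**Definition 1 (The six axioms [Chen et al., 2026]).**

- *Efficiency:* $\sum_i\zeta_i(G,x)=d_N(x)$.
- *Symmetry:* interchangeable players have equal values.
- *Null player:* a null player has value zero.
- *Additivity:* $\zeta(G\oplus G',(x,x'))=\zeta(G,x)+\zeta(G',x')$.
- *Weak balanced threats:* if $d_S(x)=0$ for all proper $S$ and all $x$, then at every state all players have equal values.
- *Individual rationality:* $\zeta_i(G,x)\ge s_i(x)$.

No axiom relates games with different discount factors, so fixing $\gamma$ loses nothing. An *imputation* of $G$ is a map $V:X\to\mathbb R^n$ with $\sum_iV_i=d_N$ and $V_i\ge s_i$ for all $i$.

We identify one-state games with normal-form games with payoffs $r/(1-\gamma)$. The following result is used only for our uniqueness statements.

**Theorem 2.1 (Kohlberg and Neyman, 2021).** *Every $d:2^N\to\mathbb R$ with $d_{N\setminus S}=-d_S$ is the threat profile of a one-state game. A value satisfying the first five axioms equals $\mathrm{HS}$ on one-state games.*

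Our counterexamples also meet some requirements that Chen et al. do not impose. A *reduction* $h:G\to G'$ consists of a map $X\to X'$ and surjections $A_i\to A_i'$ such that
$$r(x,a)=r'(hx,ha),\qquad\sum_{y:\,hy=y'}P(x,a,y)=P'(hx,ha,y').$$
Reductions include renaming states and actions, merging duplicates, and embedding a closed subgame in a larger game.

**Definition 2 (Regular value).** A value is *regular* if it satisfies the following.

- **(R1)** *Anonymity:* permuting the players permutes their values.
- **(R2)** $\zeta(G,x)=\zeta(G',hx)$ for every reduction $h$.
- **(R3)** Replacing $r$ by $cr+b$, with $c>0$ and $b\in\mathbb R^n$, replaces $\zeta$ by $c\zeta+b/(1-\gamma)$.
- **(R4)** There is a constant $K$, independent of $X$ and $A$, such that $\|\zeta(G)-\zeta(G')\|\le K\operatorname{dist}(G,G')$ for games with the same states and actions. Here
$$\operatorname{dist}(G,G')=\|r-r'\|+\max(\|r\|,\|r'\|)\max_{x,a}\|P(x,a,\cdot)-P'(x,a,\cdot)\|_1.$$

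Anonymity implies symmetry.

For $\Phi:X\to\mathbb R^n$, the *shaped game* $G^\Phi$ has rewards $R(x,a,y)+\Phi(x)-\gamma\Phi(y)$. On every play from $x$, the discounted total changes by exactly $\Phi(x)$. Apart from this lump sum, shaping only moves payments in time.

**Definition 3 (Timing covariance).** A value is *timing covariant* if $\zeta(G^\Phi)=\zeta(G)+\Phi$ for all $G$ and $\Phi$.

Substitution in the Bellman equations shows that shaping adds $\langle\varepsilon_S,\Phi\rangle$ to $d_S$, and adds $\Phi_i$ to $s_i$ and $m_i^S$. So HS-S is timing covariant. It satisfies the six axioms [Chen et al., 2026, Appendix C.2], and Lemma B.1 shows that it is regular.

## 3 Values That Satisfy the Axioms

### 3.1 A Closed-Form Second Value

For a normal-form game $Q:A\to\mathbb R^n$ and an order $\pi$, define the marginal vector
$$M_i^\pi(Q)=\tfrac12\big[\operatorname{val}_{S+i}\langle\varepsilon_{S+i},Q\rangle-\operatorname{val}_S\langle\varepsilon_S,Q\rangle\big],$$
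where $S$ is the set of predecessors of $i$. Telescoping gives $\langle\varepsilon_S,m^\pi\rangle=d_S$ for every initial segment $S$ of $\pi$. Hence, at every state,
$$m^\pi=M^\pi(r+\gamma Pm^\pi).\tag{2}$$

Thus HS-S draws an order once and keeps it forever. We change the order after the first period. Let $\pi^*$ keep the first and last players of $\pi$ in place and reverse the order of the others.

**Definition 4 (The reordered value).**
$$\xi(G,x)=\frac1{n!}\sum_\pi M^\pi\big((r+\gamma Pm^{\pi^*})(x,\cdot)\big).$$

**Proposition 3.1.** *The value $\xi$ satisfies the six axioms and is regular and timing covariant. For $n=4$ and $\gamma=\frac12$, there is a three-state game in which $\xi=(10,7,7,0)$ and $\mathrm{HS}=(8,8,8,0)$ at the initial state.*

*Proof.* Write $Q=r+\gamma Pm^{\pi^*}$.

*Efficiency.* We have $\sum_iQ_i=F_N$, and $\sum_iM_i^\pi(Q)$ telescopes to $\max_aF_N=d_N$.

*Individual rationality.* By (1) and $m_i^{\pi^*}\ge s_i$, we have $M_i^\pi(Q)\ge\operatorname{val}_iQ_i\ge s_i$.

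*Null player.* If $i$ is null, then $d_{S+i}=d_S$, so $Q_i=0$. Also $Q$ does not depend on $a_i$. Hence $M_i^\pi(Q)=0$.

*Weak balanced threats.* If all proper threats vanish at all states, $m^\pi$ gives $d_N/2$ to the first and last players and zero to the others. So $m^{\pi^*}=m^\pi$, and (2) gives $\xi_i=\mathrm{HS}_i=d_N/n$.

*Remaining properties.* Anonymity is clear from the definition. Shaping adds $\Phi(x)$ to $Q(x,\cdot)$, which gives timing covariance. Additivity and the rest of regularity follow from Lemma B.1. The example is in Appendix A. ∎

**Remark 1 (The gap in the uniqueness proof).** Chen et al. [2026, Appendix C.3] take a game $U$ whose threats at each state are the negatives of those of $G$, and apply weak balanced threats to $G\oplus U$. The threat of $S$ at the state $(x,y)$ of that sum is $d_S(x)-d_S(y)$. It vanishes on the diagonal, but the axiom needs it to vanish everywhere.

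### 3.2 What the Six Axioms Allow

Call $(G,x)$ *quiet* if $G$ has a null player, or if $(Pd_S)(x,a)$ is independent of $a$ for every proper $S$. For example, every state is quiet when transitions do not depend on actions.

**Theorem 3.2 (Every imputation is allowed).** *Fix $X$ and $A$ with $|X|\ge2$ and $|A_i|\ge2$ for all $i$. For almost every game $G_0$ on $(X,A)$ and every imputation $V$ of $G_0$, there is a regular value $\zeta$, defined on all games, such that*

1. *$\zeta$ satisfies the six axioms;*
2. *$\zeta(G_0,x)=V(x)$ at every state $x$;*
3. *$\zeta(G,x)=\mathrm{HS}(G,x)$ whenever $(G,x)$ is quiet.*

The proof is in Appendices C and D, which give explicit sufficient conditions on $G_0$. The value $\zeta$ and its Lipschitz constant depend on $G_0$ and $V$.

The set of allocations in the theorem is the largest possible, because efficiency and individual rationality already force $\zeta(G_0)$ to be an imputation. On such a game, the other four axioms and regularity exclude nothing further.

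**Corollary 3.3.** *For every $n\ge2$ and $\gamma\in(0,1)$, a continuum of regular values satisfies the six axioms.*

*Proof.* Pay every player $1$ at one fixed profile and $0$ elsewhere, at every state. Then $s_i=0<d_N$. By continuity, $\sum_is_i<d_N$ on an open set of games. Each of these games has a continuum of imputations, and Theorem 3.2 applies to almost all of them. ∎

**Remark 2 (Coco-S).** The second solution of Chen et al., Coco-S, is a fixed point of $V=\frac1{n!}\sum_\pi M^\pi(r+\gamma PV)$. By telescoping and (1), every such fixed point is an imputation. So on the games of Theorem 3.2, the six axioms are as compatible with the Coco-S allocation as with the HS-S allocation.

### 3.3 Adding Timing Covariance

A *probe* is a linear combination $\kappa=\sum_Sc_Sd_S$ over proper coalitions, with coefficients that do not depend on the game. It is *neutral* if $\sum_Sc_S\varepsilon_S=0$, so that shaping leaves it unchanged. Call $G$ *rigid* if every neutral probe is constant across the states of $G$. This is a finite linear test on the threat powers.

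**Theorem 3.4 (Dichotomy under timing covariance).**

*(a) If $G$ is rigid, every timing-covariant value satisfying the six axioms has $\zeta(G)=\mathrm{HS}(G)$.*

*(b) Fix $X$ and $A$ as in Theorem 3.2. For almost every game $G_0$ that is not rigid, the conclusion of Theorem 3.2 holds with a timing-covariant $\zeta$.*

*Proof of (a).* Fix a state $x_0$. For each $x$, the vector $(d_S(x)-d_S(x_0))_S$ is orthogonal to the kernel of $c\mapsto\sum_Sc_S\varepsilon_S$. It therefore lies in the range of the adjoint map. So there is $\Phi(x)\in\mathbb R^n$ with
$$d_S(x)+\langle\varepsilon_S,\Phi(x)\rangle=d_S(x_0)\quad\text{for all proper }S.$$

By Theorem 2.1, some one-state game $U$ has threats $-d_S(x_0)$, and $\zeta(U)=\mathrm{HS}(U)$. All proper threats of $G^\Phi\oplus U$ vanish at all states. Efficiency and weak balanced threats give $\zeta=\mathrm{HS}$ on that sum. Additivity gives the same on $G^\Phi$, and timing covariance gives it on $G$. ∎

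Part (b) is proved together with Theorem 3.2.

**Corollary 3.5.** *The six axioms and timing covariance characterize HS-S if and only if $n\le3$. The same holds among regular values.*

*Proof.* Let $n\le3$. By complementation, every probe can be rewritten using only $d_{\{1\}}$ if $n=2$, or only $d_{\{1\}},d_{\{2\}},d_{\{3\}}$ if $n=3$. The corresponding vectors $\varepsilon_S$ are linearly independent. So neutral probes vanish and every game is rigid.

For $n\ge4$, the probe
$$\kappa=d_{\{1,2\}}-d_{\{1,4\}}-d_{\{2\}}+d_{\{4\}}$$
is neutral. Take two absorbing states and binary actions. At the first state, pay players $1,2,3$ one unit each if $a_1=a_2=a_3=1$. Let all other rewards be zero.

At the first state, $\kappa=-d_N<0$ and $\sum_is_i=0<d_N$. At the second, $\kappa=0$. All nearby games are therefore non-rigid and have a continuum of imputations. Now apply Theorem 3.4(b). ∎

### 3.4 Statewise Balanced Threats

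Say that $\zeta$ satisfies *statewise balanced threats* if all players have equal values at any state $x$ where $d_S(x)=0$ for all proper $S$. With this axiom the normal-form argument of Kohlberg and Neyman applies directly.

**Proposition 3.6.** *For every $n\ge2$, HS-S is the unique value satisfying efficiency, symmetry, null player, additivity, and statewise balanced threats.*

*Proof.* HS-S satisfies the new axiom by its formula. Conversely, given $(G,x)$, take a one-state game $U$ with threats $-d_S(x)$. Both $\zeta$ and $\mathrm{HS}$ vanish at the corresponding state of $G\oplus U$, and they agree on $U$ by Theorem 2.1. Subtract. ∎

Suppose instead that equal shares are required at $x$ only when the proper threats vanish at $x$ and at every state reachable from $x$ in one step. Then $(G,x)$ is quiet, so all the values of Theorem 3.2 satisfy this requirement.

| Balanced threats and timing | $n=2,3$ | $n\ge4$ |
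|---|---|---|
| Weak | all imputations, almost always | all imputations, almost always |
| At a state and its successors | all imputations, almost always | all imputations, almost always |
| Weak, with timing covariance | HS-S | HS-S if rigid; otherwise all imputations, almost always |
| Statewise | HS-S | HS-S |

The table lists the allocations allowed in the presence of the other five axioms, for games with at least two states and two actions per player.

## 4 Conclusion and Future Work

The uniqueness of HS-S depends on how balanced threats is lifted to stochastic games. The statewise axiom suffices, but it assumes that the threats at the current state settle the division regardless of threats elsewhere. With at most three players, timing covariance can replace that assumption. With four or more it cannot.

Two questions remain. Our genericity conditions exclude turn-based games, and we do not know the allowed set there. It would also be useful to know which monotonicity axioms, such as those of Kalai and Kalai [2013], restore uniqueness for $n\ge4$.

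## Appendix A Computation of the 4-Player Example

Let $\gamma=\frac12$, $A_i=\{0,1\}$, and $X=\{x_0,x_1,x_2\}$. From $x_0$ the game moves to $x_1$ if $a_1=1$, and to $x_2$ otherwise. Both $x_1$ and $x_2$ are absorbing. At $x_1$, each member of $C=\{1,2,3\}$ receives $8$ if $a_1=a_2=a_3=1$. All other rewards are zero, so player 4 is null.

**HS-S.** At $x_1$, we have $d_S=48$ if $S\supseteq C$ and $d_S=-48$ if $S\cap C=\emptyset$. Otherwise $d_S=0$, since either side can block the reward. The threats at $x_0$ are half of these. Hence $\mathrm{HS}(x_0)=(8,8,8,0)$.

**The reordered value.** The one-step game at $x_0$ pays $W=\gamma m^{\pi^*}(x_1)$ if $a_1=1$, and zero otherwise. The vector $W$ gives $12$ to the earliest and latest members of $C$ in $\pi^*$. Coalition $S$ has value $\max(\langle\varepsilon_S,W\rangle,0)$ if $1\in S$, and $\min(\langle\varepsilon_S,W\rangle,0)$ otherwise.

- If player 4 is second or third in $\pi$, then $m^{\pi^*}=m^\pi$. By (2), player 1 receives $8$ on average over these twelve orders.
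- If $\pi=(4,i,j,k)$, then $W_j=W_k=12$. Along the initial segments of $\pi$, the numbers $\langle\varepsilon_S,W\rangle$ are $-24,-24,-24,0,24$. Player 1 receives $12$ in each of her three possible positions.
- If $\pi=(k,j,i,4)$, the numbers are $-24,0,24,24,24$. Again player 1 receives $12$ in each position.

Thus $\xi_1(x_0)=\frac12(8+12)=10$. Efficiency, the null player axiom, and anonymity give $\xi(x_0)=(10,7,7,0)$.

## Appendix B Additive Statistics

We use three types of variables: *states* in $X$, *profiles* in $A$, and *mixtures* in $\Delta(A_J)$ for a fixed $J\subseteq N$. A *statistic* $f$ has a fixed finite list $z$ of variables and assigns to each game $G$ a continuous real function $f^G(z)$.

In a sum of two games, let $z^1,z^2$ be the projections or marginals of $z$. Under a reduction, let $hz$ be the image of $z$.

**Definition 5.** A statistic is *admissible* if

- (a) $f^{G\oplus G'}(z)=f^G(z^1)+f^{G'}(z^2)$;
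- (b) $f^G(z)=f^{G'}(hz)$ for every reduction $h:G\to G'$;
- (c) $f$ is positively homogeneous of degree one in $r$;
- (d) $\|f^G-f^{G'}\|\le K\operatorname{dist}(G,G')$ for a constant $K$ independent of $X$ and $A$.

By (c) and (d), $\|f^G\|\le K\|r\|$. A value with admissible coordinates satisfies additivity, (R2), (R4), and the scaling part of (R3). The translation part of (R3) is covariance under shaping by a constant $\Phi$.

Call a distribution on $A_J$ *assembled* if it is a product, over a fixed partition of $J$, of marginals of mixture or profile variables. Profiles count as point masses. Examples are $\sigma\otimes\alpha\otimes\beta$, $(a_j,b_{-j})$, and $(a_j,\mu_{-j})$.

**Lemma B.1.** *The rewards $r_i(x,a)$ are admissible. The following operations preserve admissibility:*

1. *taking linear combinations, adding unused variables, and identifying variables of the same type;*
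2. *substituting an assembled distribution for a mixture variable, or averaging a profile variable against one;*
3. *maximizing or minimizing over a profile or mixture variable;*
4. *applying $P$ in one state variable, with the other variables fixed;*
5. *applying $\operatorname{Val}_S$ in one state variable and one profile variable, with the others fixed.*

*Proof.* The claims for $r_i$ and for operation 1 are immediate. So is (c) for every operation.

For operation 2, assembling commutes with taking the marginal on a summand, and with taking images under $h$. This gives (a) and (b).

For operation 3, the range of the variable in $G\oplus G'$ maps onto the product of its ranges in $G$ and $G'$. So the extremum of the sum is the sum of the extrema. Its range also maps onto its range under a reduction, which gives (b). Neither operation 2 nor operation 3 increases the constant in (d).

For operation 4, (a) holds because the kernel of a sum is a product, and (b) holds by the definition of a reduction. Property (d) follows from
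$$\|Pf-P'f'\|\le\|f-f'\|+\|f'\|\max_{x,a}\|P(x,a,\cdot)-P'(x,a,\cdot)\|_1.$$

For operation 5, the value iterates starting from zero are built by operations 1–4 and converge uniformly. Hence (a)–(c) pass to the limit $u$. For two games with solutions $u,u'$, we have $\|u'\|\le\|f'\|/(1-\gamma)$ and
$$(1-\gamma)\|u-u'\|\le\|f-f'\|+\gamma\|u'\|\max_{x,a}\|P(x,a,\cdot)-P'(x,a,\cdot)\|_1 .$$
This proves (d). ∎

In particular, $d_S$, $s_i$, $F_S$, $\mathrm{HS}_i$, and $\xi_i$ are admissible. Taking the oscillation $\operatorname{osc}=\max-\min$ over a profile variable also preserves admissibility.

## Appendix C Construction of the Values

Let $\mathcal P$ be either the space of all probes or the space of neutral probes. Both are closed under permuting the players. Put
$$q=r+\gamma Ps,\qquad g=\sum_iq_i.$$
Consider the following conditions on a game.

- **(G1)** The vectors $\pi\big(q(x,b)-q(x,a)\big)$, indexed by coordinate permutations $\pi$, states $x$, and ordered pairs $a\ne b$, are nonzero. None is a positive multiple of another.
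- **(G2)** If $a_j\ne b_j$ and $a_{-j}\ne b_{-j}$, then $g(x,a)+g(x,b)\ne g(x,a_j,b_{-j})+g(x,b_j,a_{-j})$ at every $x$.
- **(G3)** For some $\kappa\in\mathcal P$, the map $a\mapsto(P\kappa)(x,a)$ is injective at every $x$.

**Theorem C.1.** *Suppose $G_0$ has at least two actions per player and satisfies (G1)–(G3). Then the conclusion of Theorem 3.2 holds for every imputation of $G_0$. If $\mathcal P$ is the space of neutral probes, $\zeta$ can also be taken timing covariant.*

**Proof strategy.** We start from HS-S, tax each player, and redistribute the proceeds. The tax must be additive, and in no game may it exceed the player's excess $\mathrm{HS}_i-s_i$. Section C.1 builds such a tax from any suitable penalty function. Section C.2 builds statistics that recognize one state of one permuted copy of $G_0$. Section C.3 uses them as penalties.

### C.1 Additive Taxes

A *penalty* is an admissible statistic $p(x;\mu,\nu)\ge0$, with $\mu,\nu\in\Delta(A)$, such that $p(x;\mu,\mu)=0$. Let
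$$\delta(\mu,\nu)=\max_j\|\mu_{-j}-\nu_{-j}\|_1,\qquad K_G=3\max_{S\subseteq N}\|F_S\|.$$

**Lemma C.2.** *To each penalty $p$ one can assign admissible statistics $t_i[p](x)$ such that, in every game $G$:*

1. *$0\le t_i[p]\le\mathrm{HS}_i-s_i$, and $p\le p'$ implies $t_i[p]\le t_i[p']$;*
2. *if $p(x;\cdot,\cdot)=0$, then $t_i[p](x)=0$;*
3. *if $p(x;\cdot,\cdot)\ge K_G\,\delta$, then $t_i[p](x)=\mathrm{HS}_i(x)-s_i(x)$;*
4. *if $p$ is the same in $G$ and $G^\Phi$, then so is $t_i[p]$.*

*Proof.* Fix $i$ and $S\not\ni i$. Let $T=N\setminus(S+i)$ and $m=m_i^S$, and put
$$Q=r_i+\gamma Pm=\tfrac12(F_{S+i}-F_S).$$
Below, $\sigma,\sigma'\in\Delta(A_i)$, $\alpha,\alpha'\in\Delta(A_S)$, $\beta,\beta'\in\Delta(A_T)$, and $\nu\in\Delta(A_{-i})$. Evaluate all payoffs at a state $y$ and the penalty at the state $x$. Define
$$\Lambda^+=\tfrac12\min_{\alpha,\beta}\ \max_{\sigma,\sigma',\alpha',\beta'}\Big[F_{S+i}(\sigma,\alpha',\beta)-F_S(\sigma',\alpha,\beta')-p(x;\sigma\otimes\alpha'\otimes\beta,\ \sigma'\otimes\alpha\otimes\beta')\Big],$$
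$$\Lambda^0=\min_{\alpha,\beta}\max_\sigma Q(\sigma,\alpha,\beta),$$
$$\Lambda^-=\min_{\alpha,\beta,\nu}\max_\sigma\Big[Q(\sigma,\nu)+p(x;\sigma\otimes\nu,\ \sigma\otimes\alpha\otimes\beta)\Big].$$

**Zero penalty.** If $p(x;\cdot,\cdot)=0$, the expression for $\Lambda^+$ separates into two games. The minimax theorem gives $\Lambda^+=\frac12(d_{S+i}-d_S)=m$ and $\Lambda^-=\operatorname{val}_iQ$.

**Arbitrary penalty.** Increasing $p$ can only decrease $\Lambda^+$ and increase $\Lambda^-$. Choosing $(\sigma',\alpha',\beta')=(\sigma,\alpha,\beta)$ shows $\Lambda^+\ge\Lambda^0$. Choosing $\nu=\alpha\otimes\beta$ shows $\Lambda^-\le\Lambda^0$. Thus
$$\operatorname{val}_iQ\ \le\ \Lambda^-\ \le\ \Lambda^0\ \le\ \Lambda^+\ \le\ m.\tag{3}$$

**Large penalty.** Suppose $p(x;\cdot,\cdot)\ge K_G\delta$. Each of the sets $\{i\},S,T$ omits some player. So $\|\sigma-\sigma'\|_1$, $\|\alpha-\alpha'\|_1$, and $\|\beta-\beta'\|_1$ are each at most the $\delta$-distance between the two arguments of the penalty in $\Lambda^+$. The bracket in $\Lambda^+$ is therefore at most $2Q(\sigma,\alpha,\beta)$.

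Similarly, the penalty in $\Lambda^-$ is at least $\|Q\|\,\|\nu-\alpha\otimes\beta\|_1$, so that bracket is at least $Q(\sigma,\alpha,\beta)$. Hence $\Lambda^-=\Lambda^0=\Lambda^+$ at every $y$.

**Accumulating over time.** Set
$$\ell(x;y)=(m-\Lambda^+)+(\Lambda^--\operatorname{val}_iQ),\qquad\bar\ell(y)=m-\operatorname{val}_iQ.$$
By (3), $0\le\ell\le\bar\ell$. The function $\ell$ is nondecreasing in $p$. It equals $0$ for a zero penalty and $\bar\ell$ for a large one.

Let $u_S(x;\cdot)$ be the solution of
$$u(y)=\ell(x;y)+\operatorname{val}_i(r_i+\gamma Pu)(y,\cdot).$$
The solution is $s_i$ when $\ell=0$ and $m$ when $\ell=\bar\ell$, and it is monotone in $\ell$. Define
$$t_i[p](x)=\sum_{S\not\ni i}w_S\big(u_S(x;x)-s_i(x)\big).$$
The weights sum to one, so properties 1–3 follow. Lemma B.1 gives admissibility.

Finally, suppose shaping leaves $p$ unchanged. Then it adds $\Phi_i(y)$ to every quantity in (3), so $\ell$ is unchanged. Both $u_S$ and $s_i$ increase by $\Phi_i$, which proves property 4. ∎

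### C.2 Interpolation

For each player $j$, define
$$\rho_j(x;a,b)=\operatorname*{osc}_{e\in A}\big[g(x,a_j,e_{-j})-g(x,b_j,e_{-j})\big]+\operatorname*{osc}_{e\in A}\big[g(x,e_j,a_{-j})-g(x,e_j,b_{-j})\big].$$
This statistic is admissible, nonnegative, symmetric in $a$ and $b$, and zero when $a=b$. It vanishes identically if $j$ is null. Under (G2), it is positive whenever $a\ne b$.

For $L>0$, define the envelope
$$(E_{j,L}\varphi)(x,a)=\max_{b\in A}\big[\varphi(x,b)-L\rho_j(x;a,b)\big].$$
The *features* form the smallest vector space of statistics $\varphi(x,a)$ that contains $q_1,\dots,q_n$ and all $P\kappa$ with $\kappa\in\mathcal P$, and is closed under envelopes. All features are admissible.

Call $\Phi$ *allowed* if it is constant, or if $\mathcal P$ is the space of neutral probes. Shaping adds $\Phi(x)$ to $q(x,a)$, so it preserves $\rho_j$. An allowed shaping changes each $P\kappa$ by at most a constant. By induction,
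$$\text{an allowed shaping changes each feature by a function of $x$ alone.}\tag{4}$$

For each permutation $\pi$ and state $x$, the *block* $(\pi,x)$ is the set of action profiles of the permuted game $\pi G_0$ at $x$. Let $\Omega$ be the disjoint union of the blocks. Every feature restricts to a function on the finite set $\Omega$, and envelopes act within each block. We omit the state from the notation there.

**Lemma C.3.** *For every $\omega\in\Omega$ there is a feature $\chi_\omega$ that restricts to the indicator $\mathbf 1_\omega$ on $\Omega$, and is constant in $a$ at every quiet pair $(G,x)$.*

*Proof.* **Step 1: all points but one in each block.** For an ordered pair $a\ne b$ in one block, consider the vector $(q(b)-q(a))/\rho_1(a,b)$. By (G1), these vectors are distinct across all pairs and blocks. Choose $\theta\in\mathbb R^n$ whose inner products with them are distinct, and let $\varphi=\langle\theta,q\rangle$. Then the *slopes*
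$$\frac{\varphi(b)-\varphi(a)}{\rho_1(a,b)}$$
are distinct. Reversing a pair negates its slope, so no slope is zero.

Let $Z$ be the set of points of $\Omega$ whose indicators are restrictions of features. Suppose some block has two points outside $Z$. Among all pairs of points outside $Z$ that share a block, let $(a,b)$ have the largest slope. Choose $L>0$ below this slope and above the slopes of all the other such pairs.

Take a feature $\psi$ that restricts to $\varphi-H\mathbf 1_Z$. For large $H$, no point of $Z$ attains the maximum defining $E_{1,L}\psi$ at a point outside $Z$. By the choice of $L$, the feature $E_{1,L}\psi-\varphi$ is positive at $a$ and zero at all other points outside $Z$. Subtracting multiples of the indicators of points of $Z$ and rescaling gives $a\in Z$, a contradiction.

So each block has at most one point outside $Z$. Consequently, for every $\omega$, some feature $\psi_\omega$ restricts to $\mathbf 1_\omega$ plus a function that is constant on each block. If $\omega\notin Z$, take minus the sum of the other indicators in its block.

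**Step 2: vanishing when actions do not affect expected threats.** By (G3), some $f=P\kappa$ with $\kappa\in\mathcal P$ is injective on the block of $\omega$. With new constants $L$ and $H$, put
$$\chi=E_{1,L}(f-H\psi_\omega)-E_{1,L}(-H\psi_\omega)-f.$$
In any game, $\chi(x,\cdot)=0$ whenever $f(x,\cdot)$ is constant.

On $\Omega$ the block constants cancel, so we may compute as though $\psi_\omega=\mathbf 1_\omega$. Choose $L$ so large that:

- $|f(a)-f(b)|\le L\rho_1(a,b)$ within every block;
- in the block of $\omega$, the maximum of $f(b)-L\rho_1(\omega,b)$ over $b\ne\omega$ is attained at a point $b^*$ that minimizes $\rho_1(\omega,b)$ over $b\neq\omega$.

Then choose $H$ so large that, at $\omega$, neither envelope attains its maximum at $\omega$ itself.

At $a\ne\omega$, the two envelopes equal $f(a)$ and $0$, so $\chi(a)=0$. At $\omega$, they equal $f(b^*)-L\rho_1(\omega,b^*)$ and $-L\rho_1(\omega,b^*)$. So $\chi(\omega)=f(b^*)-f(\omega)\ne0$. Rescale $\chi$ so that it restricts to $\mathbf 1_\omega$.

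**Step 3: null players.** Let
$$\chi_\omega=E_{1,L'}E_{2,L'}\cdots E_{n,L'}\,\chi,$$
where $L'\rho_j(a,b)\ge1$ for all $j$ and all distinct $a,b$ in a block. Each of these envelopes fixes $\mathbf 1_\omega$ on $\Omega$. In any game, envelopes fix functions that are constant in $a$. If $j$ is null, then $\rho_j=0$, so the output of $E_{j,L'}$ is constant in $a$. Hence $\chi_\omega$ is constant in $a$ at both kinds of quiet pair. ∎

### C.3 Proof of Theorem C.1

**Penalties.** List the blocks as $B_1,\dots,B_J$, and define
$$p_k(x;\mu,\nu)=K_{G_0}\sum_{\omega\in B_k}\sum_{j\in N}\operatorname*{osc}_{e\in A}\big[\chi_\omega(x,e_j,\mu_{-j})-\chi_\omega(x,e_j,\nu_{-j})\big].$$
Each $p_k$ is a penalty. It vanishes at quiet pairs and on all blocks other than $B_k$. By (4), allowed shapings leave it unchanged.

On $B_k$, the bracket equals $\mathbf 1[e_j=\omega_j]\,(\mu_{-j}-\nu_{-j})(\omega_{-j})$. Player $j$ has at least two actions, so the oscillation is $|(\mu_{-j}-\nu_{-j})(\omega_{-j})|$. Hence $p_k\ge K_{G_0}\delta$ on $B_k$. Note that $K_{\pi G_0}=K_{G_0}$.

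Put $t_i^0=0$ and $t_i^k=t_i[p_1+\dots+p_k]$. By Lemma C.2, in every game,
$$0=t_i^0\le t_i^1\le\dots\le t_i^J\le\mathrm{HS}_i-s_i.\tag{5}$$
On $B_k$, we have $t_i^l=0$ for $l<k$, and $t_i^l=\mathrm{HS}_i-s_i$ for $l\ge k$.

**Redistribution.** Let $B_k=(\pi,x)$. Since $\pi V$ is an imputation of $\pi G_0$, there is a probability vector $\lambda^k$ such that, in that game,
$$(\pi V)_i(x)=s_i(x)+\lambda_i^k\Big(d_N(x)-\sum_js_j(x)\Big).$$
For every game, define
$$\eta_i=\mathrm{HS}_i-t_i^J+\sum_{k=1}^J\lambda_i^k\sum_{j\in N}\big(t_j^k-t_j^{k-1}\big).$$
This value has the following properties.

- Its coordinates are admissible, so it is additive.
- It is efficient, because the redistributed amounts sum to $\sum_jt_j^J$.
- It is individually rational, by (5).
- It equals $\mathrm{HS}$ at quiet pairs, where all taxes vanish. This gives the null player and weak balanced threats axioms.
- It is covariant under allowed shapings, by Lemma C.2(4).
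- On $B_k=(\pi,x)$, only the $k$-th increment can be nonzero, and $\eta(\pi G_0,x)=\pi V(x)$.

**Anonymity.** Finally, set
$$\zeta(G,x)=\frac1{n!}\sum_\pi\pi^{-1}\eta(\pi G,x).$$
This value is anonymous. It retains the first five properties above, because each is preserved by permuting players and by averaging. Thus it is regular, satisfies the six axioms, and is timing covariant in the neutral case. At $G_0$, every term of the average equals $V(x)$. ∎

## Appendix D Genericity

Fix $X$ and $A$ with $|X|\ge2$ and $|A_i|\ge2$. We parametrize games by $(P,r)$ and discard the null set where some transition probability is zero. We use two standard facts [Evans and Gariepy, 1992, Section 3.1]: a locally Lipschitz function is differentiable almost everywhere, and its derivative vanishes at almost every point of its zero set.

Call a neutral probe *minimal* if its coefficient vector has minimal support among nonzero neutral vectors. Every neutral vector supported within that support is a multiple of it, since otherwise one could eliminate a coordinate. So there are finitely many minimal probes up to scale. They span the neutral probes, by induction on the size of the support.

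**Lemma D.1.** *Almost every game satisfies (G1), (G2), and the following conditions.*

1. *$(Pd_{\{1\}})(x,\cdot)$ is injective at every $x$.*
2. *For every minimal neutral probe $\kappa$ that is nonconstant on $X$, the map $(P\kappa)(x,\cdot)$ is injective at every $x$.*

*Proof.* **A change of coordinates.** For fixed $P$ and $S$, the map $f\mapsto f+\gamma P\operatorname{Val}_Sf$ is a bi-Lipschitz bijection of $\mathbb R^{X\times A}$. Its inverse is $F\mapsto F-\gamma P\operatorname{val}_SF$. By Fubini's theorem, a Borel property that holds for almost every array $q$, or for almost every array $F_S$, therefore holds for almost every game.

**Conditions (G1) and (G2).** Condition (G2) excludes finitely many hyperplanes in $q$.

For (G1), two differences that belong to different triples $(x,\{a,b\})$ range jointly over $\mathbb R^n\times\mathbb R^n$. Since $n\ge2$, their permuted versions are almost never parallel. For a single difference $v$, a violation means that $v$ is zero or a positive multiple of $\pm\pi v$, where $\pm\pi$ is not the identity. Comparing norms gives $v=\pm\pi v$, which defines a proper subspace.

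**The derivative of a probe.** Fix a probe $\kappa=\sum_Sc_Sd_S$, a state $x$, and profiles $a\ne b$. Let
$$v=P(x,a,\cdot)-P(x,b,\cdot),\qquad D=v\cdot\kappa.$$
The functions $D$ and $d_S$ are locally Lipschitz in $(P,r)$, by Lemma B.1. Each $\operatorname{val}_S$ is Lipschitz on $\mathbb R^A$. So at almost every game with $D=0$:

- the derivative of $D$ vanishes;
- every $d_S$ is differentiable;
- every $\operatorname{val}_S$ is differentiable at $F_S(y,\cdot)$ for all $y$.

Consider such a game. The gradient $\mu_S(y,\cdot)$ of $\operatorname{val}_S$ at $F_S(y,\cdot)$ is a probability vector, because $\operatorname{val}_S$ is monotone and commutes with adding constants. Put
$$P_S(y,\cdot)=\sum_e\mu_S(y,e)P(y,e,\cdot),\qquad\tau_S(y,e)=\big[v(I-\gamma P_S)^{-1}\big](y)\ \mu_S(y,e).$$
Differentiate $d_S=\operatorname{val}_SF_S$ in a direction $(\dot P,\dot r)$ and solve for $\dot d_S$. This gives
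$$0=\dot D=\big(\dot P(x,a,\cdot)-\dot P(x,b,\cdot)\big)\cdot\kappa+\sum_{y,e,S}c_S\tau_S(y,e)\Big[\langle\varepsilon_S,\dot r(y,e)\rangle+\gamma\dot P(y,e,\cdot)\cdot d_S\Big].\tag{6}$$
Varying only the rewards yields
$$\sum_Sc_S\tau_S(y,e)\,\varepsilon_S=0\quad\text{for all }y,e.\tag{7}$$

**Condition 1.** For $\kappa=d_{\{1\}}$, equation (7) gives $\tau_{\{1\}}=0$. Summing over $e$ gives $v(I-\gamma P_{\{1\}})^{-1}=0$, so $v=0$. Since $|X|\ge2$, this happens only on a null set.

**Condition 2.** Let $\kappa$ be minimal neutral. By (7) and minimality, $\tau_S(y,e)$ has a common value $\tau(y,e)$ for all $S$ in the support of $c$.

Suppose $\kappa$ is nonconstant on $X$. Choose $z\in\mathbb R^X$ with $\sum_yz(y)=0$ and $z\cdot\kappa\ne0$. In (6), first vary only $P(x,a,\cdot)$ in the direction $z$, and then only $P(x,b,\cdot)$. We obtain
$$1+\gamma\tau(x,a)=0,\qquad-1+\gamma\tau(x,b)=0.$$
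But $\tau(x,\cdot)$ is a scalar multiple of a probability vector, so it cannot take both signs. Hence the games in which $D=0$ and $\kappa$ is nonconstant form a null set.

A finite union over $x$, $a$, $b$, and the minimal probes completes the proof. ∎

*Proof of Theorems 3.2 and 3.4(b).* Let $G_0$ satisfy the conclusions of Lemma D.1. Condition 1 gives (G3) for the space of all probes, so Theorem C.1 yields Theorem 3.2.

If $G_0$ is not rigid, some minimal neutral probe is nonconstant. Condition 2 then gives (G3) for the space of neutral probes, and Theorem C.1 yields Theorem 3.4(b). ∎
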